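# A Short Proof of the Oracle Property for Supervised Clustering of Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusing treatments that act alike makes it easier to learn an Individualized Treatment Rule (ITR) from a study with many arms. Ma, Zeng and Liu showed that, with probability tending to one, the least squares estimator that knows the true treatment groups is a local minimizer of their fusion objective. We give a short, self-contained proof. It expands the squared loss at the oracle estimator and uses the normal equations to write the linear term in the same pairwise differences that the penalty controls. The argument needs no intermediate estimator, Taylor remainder or subgradient construction. It also yields strict minimality, a failure probability of at most $4/n^2$, and a sharper rate for the oracle estimator.

## 1 Introduction

An ITR assigns a treatment to each patient according to the patient's covariates. When there are many treatments, some arms contain few patients, and it is useful to pool arms with equal effects. Supervised Clustering using Adaptive Fusion (SCAF) [1] does this by penalizing all pairwise differences of the treatment-specific regression coefficients. Its main guarantee, Theorem 2 of [1], is that the oracle estimator is a local minimizer of the penalized objective with probability tending to one.

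**Problem description.** The proof in [1] replaces a competing parameter by its groupwise average. It compares the average with the oracle estimator, and then the competitor with the average. The second comparison involves the gradient at an unknown intermediate point, which must be controlled throughout a box around the true parameter. We ask: *(1) Can the competitor be compared with the oracle estimator directly? (2) Does such a comparison need any limit on the number of treatments?*

**Related work and our method.** The two-comparison scheme appears in homogeneity pursuit [2] and subgroup analysis [3, 4], and it remains in use in recent work [5]. A calibration-weighted version of the SCAF theorem is given in [6], assuming that the number of coefficients is $o(n)$.

We use two known ideas. The first is to bound the gradient at the oracle estimator only. This is familiar in sparse regression [7, 8], and our two probability estimates parallel those of [8, Theorem 3]. The closest precedent for fusion is Shen and Huang [9], who treat scalar coefficients and the truncated $\ell_1$ penalty through subgradient conditions. The second idea is to write a centered vector as an average of pairwise differences. It occurs within the proof in [1], in the dual certificate for convex clustering [10], and in multitask regression [11]. Our observation is that the gradient at the oracle estimator is already centered within each group. The two ideas therefore combine into one inequality that gives local minimality directly, although the objective is nonconvex.

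**Contribution.** (1) We prove the main theorem of [1] from a union bound and this inequality, without invoking any result of the cited papers. (2) We show that the number of treatments may be arbitrarily large. (3) We improve the oracle rate of [1] by a factor of at least $K\sqrt p$, where $K$ is the number of groups and $p$ is the number of covariates.

## 2 Methodology

Suppose $n\geqslant2$ patients each receive one of $M$ treatments. The treatments are partitioned into groups $\mathcal G_1,\ldots,\mathcal G_K$, and every treatment in $\mathcal G_k$ has true coefficient vector $\boldsymbol\alpha_k^0\in\mathbb R^p$. All of $M$, $K$ and $p$ may depend on $n$. We call $\boldsymbol\beta\in\mathbb R^{Mp}$ the *expansion* of $\boldsymbol\alpha\in\mathbb R^{Kp}$ if $\boldsymbol\beta_l=\boldsymbol\alpha_k$ whenever $l\in\mathcal G_k$. The true parameter $\boldsymbol\beta^0$ is the expansion of $\boldsymbol\alpha^0$.

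Sort the rows of the fixed design $\mathbf X\in\mathbb R^{n\times p}$ by group and then by treatment. Let $\mathbf X_l$ contain the rows for treatment $l$, and let $\mathbf H_k$ contain the $N_k\geqslant1$ rows for group $k$. Put

$$
\mathbf U=\operatorname{diag}(\mathbf X_1,\ldots,\mathbf X_M),\quad
\mathbf H=\operatorname{diag}(\mathbf H_1,\ldots,\mathbf H_K),\quad
N_{\min}=\min_kN_k,\quad g=\min_k|\mathcal G_k|.
$$

Then $\mathbf U\boldsymbol\beta=\mathbf H\boldsymbol\alpha$ whenever $\boldsymbol\beta$ is the expansion of $\boldsymbol\alpha$. As in the proofs of [1], the response with the main effect removed is

$$
\bar y=\mathbf U\boldsymbol\beta^0+\boldsymbol\epsilon=\mathbf H\boldsymbol\alpha^0+\boldsymbol\epsilon,
$$

and the objective is

$$
Q_n(\boldsymbol\beta)=\tfrac12\|\bar y-\mathbf U\boldsymbol\beta\|_2^2+\sum_{1\leqslant l<m\leqslant M}p_{\lambda_n}(\|\boldsymbol\beta_l-\boldsymbol\beta_m\|_1). \tag{1}
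$$

The oracle estimator $\widehat{\boldsymbol\beta}^{or}$ is the expansion of $\widehat{\boldsymbol\alpha}^{or}=(\mathbf H^\top\mathbf H)^{-1}\mathbf H^\top\bar y$.

## 3 Theoretical properties

The assumptions and theorems are numbered as in [1], and the proofs are in Appendix A. The constants $B_1,C_1,c_1,a,\kappa$ are positive and do not depend on $n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 1.** Each column of $\mathbf X$ has Euclidean norm $\sqrt n$, and $\|\mathbf U^\top\mathbf U\|_\infty\leqslant B_1Mp$.

**Assumption 2.** Every eigenvalue of $\mathbf H^\top\mathbf H$ is at least $C_1N_{\min}$.

**Assumption 3.** For all $\boldsymbol v\in\mathbb R^n$ and $t>0$, $\Pr(|\boldsymbol v^\top\boldsymbol\epsilon|>\|\boldsymbol v\|_2t)\leqslant2\exp(-c_1t^2)$.

Write $\phi_n=c_1^{-1/2}C_1^{-1}N_{\min}^{-1}\sqrt{Kp\,n\log n}$ for the rate in [1].

**Theorem 1** (Error of the oracle estimator). *Under Assumptions 1–3, for each $q>0$, with probability at least $1-2Kp\,n^{-q^2}$,*

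$$
\|\widehat{\boldsymbol\beta}^{or}-\boldsymbol\beta^0\|_\infty=\|\widehat{\boldsymbol\alpha}^{or}-\boldsymbol\alpha^0\|_\infty\leqslant q\sqrt{\frac{\log n}{c_1C_1N_{\min}}}\leqslant\frac{q\,\phi_n}{K\sqrt p}.
$$

The case $q=1$ contains Theorem 1 of [1]. The main result also requires a penalty that is steep near zero and flat far from zero, and groups that are well separated.

**Assumption 4.** The penalty $p_{\lambda_n}$ is even, is continuous at $0$ with $p_{\lambda_n}(0)=0$, and is constant on $[a\lambda_n/2,\infty)$. For $0<t\leqslant2\phi_n$, its derivative exists and satisfies

$$
p'_{\lambda_n}(t)\geqslant\rho_n:=\kappa\sqrt{n\log n}\,/\,g.
$$

**Assumption 5.** The gap $b_n=\min_{k\ne k'}\|\boldsymbol\alpha_k^0-\boldsymbol\alpha_{k'}^0\|_1$ exceeds $pa\lambda_n$, and $\lambda_n/\phi_n\to\infty$.

In [1], the numerator of $\rho_n$ is written $\mathcal O(\sqrt{n\log n})$, and the last step of the proof takes the implied constant to be sufficiently large. Case (i) below is that statement, with an explicit constant and no further hypothesis. The probability bound obtained in [1] is $1-2(K+M)p/n$, which tends to one only if $Mp=o(n)$. Case (ii) shows that every positive constant works in that regime.

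**Theorem 2** (Oracle property). *Let Assumptions 1–5 hold with either*

*(i) $\kappa>4/\sqrt{c_1}$, or*

*(ii) any $\kappa>0$ and $Mp=o(n)$.*

*Then, for all large $n$, with probability at least $1-4/n^2$, the oracle estimator $\widehat{\boldsymbol\beta}^{or}$ is a strict local minimizer of $Q_n$, and two of its blocks are equal exactly when the treatments belong to the same group.*

Choosing this local minimizer as $\widehat{\boldsymbol\beta}(\lambda_n)$ gives the conclusion $\Pr(\widehat{\boldsymbol\beta}(\lambda_n)=\widehat{\boldsymbol\beta}^{or})\to1$ of [1]. Appendix B shows that the conclusion is false if both $\kappa$ and $Mp$ are unrestricted.

Two conventions in [1] deserve comment. First, its main text divides the loss by $n$, while its supplement uses (1). Theorem 2 covers both versions, because $np_{\lambda_n}$ satisfies Assumption 4 whenever $p_{\lambda_n}$ does. Second, its theorem refers to the display containing the weighted $\ell_1$ penalty used for computation, while its Assumption 4 and its proof concern (1). Evaluating the adaptive weight $\min\{B_\omega,1/t\}$ at the distance $t$ being penalized gives the penalty $\lambda_n\min\{B_\omega t,1\}$, which is covered whenever it satisfies Assumption 4. Fixed positive weights never give a flat penalty, so they lie outside the hypotheses both here and in [1].

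## 4 Discussion

The oracle property rests on two facts about one estimator: its groups are far apart, and its residual is weakly correlated with the design of each treatment. Moving between-group distances slightly leaves the penalty unchanged, while splitting a group costs more in penalty than it gains in fit. The proof in [1] must also control a term $\mathbf U^\top\mathbf U(\boldsymbol\beta^0-\bar{\boldsymbol\beta})$ at an intermediate point $\bar{\boldsymbol\beta}$. That term does not arise here, so case (i) does not use the second half of Assumption 1.

Like the original theorem, the result is local and treats the main effect as removed exactly. Convergence of the reweighted algorithm to this minimizer and the effect of estimating the main effect are separate questions.

## References

[1] H. Ma, D. Zeng and Y. Liu. Learning individualized treatment rules with many treatments: A supervised clustering approach using adaptive fusion. *Advances in Neural Information Processing Systems*, 35, 2022.

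[2] Z. T. Ke, J. Fan and Y. Wu. Homogeneity pursuit. *Journal of the American Statistical Association*, 110:175–194, 2015. Preprint: Homogeneity in regression, arXiv:1303.7409.

[3] S. Ma and J. Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112:410–423, 2017.

[4] S. Ma, J. Huang, Z. Zhang and M. Liu. Exploration of heterogeneous treatment effects via concave fusion. *International Journal of Biostatistics*, 2019. doi:10.1515/ijb-2018-0026.

[5] T. Yoshida, K. Momoki and S. Kawano. Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291, 2026.

[6] K. Zhu, J. Chu, I. Lipkovich, W. Ye and S. Yang. Doubly robust fusion of many treatments for policy learning. *International Conference on Machine Learning*, PMLR 267, 2025.

[7] Y. Kim, H. Choi and H.-S. Oh. Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, 103:1665–1673, 2008.

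[8] J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42:819–849, 2014.

[9] X. Shen and H.-C. Huang. Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association*, 105:727–739, 2010.

[10] D. Sun, K.-C. Toh and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, 22, 2021.

[11] X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

# Supplement

## A Proof of theorems

We use Assumption 3 in the form

$$
\Pr\Big(|\boldsymbol v^\top\boldsymbol\epsilon|>q\|\boldsymbol v\|_2\sqrt{(\log n)/c_1}\Big)\leqslant2n^{-q^2}. \tag{2}
$$

### A.1 Proof of Theorem 1

We have $\widehat{\boldsymbol\alpha}^{or}-\boldsymbol\alpha^0=\mathbf A\boldsymbol\epsilon$ with $\mathbf A=(\mathbf H^\top\mathbf H)^{-1}\mathbf H^\top$. Since $\mathbf A\mathbf A^\top=(\mathbf H^\top\mathbf H)^{-1}$, each of the $Kp$ rows of $\mathbf A$ has squared norm at most $1/(C_1N_{\min})$. Applying (2) to these rows and taking a union bound gives the first inequality. The second is equivalent to $KC_1N_{\min}\leqslant n$, which follows from $Kp\,C_1N_{\min}\leqslant\operatorname{tr}(\mathbf H^\top\mathbf H)=np$. □

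### A.2 Proof of Theorem 2

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf H$. Define the oracle residual and score by

$$
\boldsymbol r=\bar y-\mathbf U\widehat{\boldsymbol\beta}^{or}=(\mathbf I-\mathbf P)\boldsymbol\epsilon,\qquad \boldsymbol s=\mathbf U^\top\boldsymbol r,
$$

and write $\boldsymbol s_1,\ldots,\boldsymbol s_M\in\mathbb R^p$ for the blocks of $\boldsymbol s$.

**Step 1: the union bound.** Let $u$ be the largest Euclidean norm of a column of $\mathbf U$. Assumption 1 gives $u^2\leqslant\min\{n,B_1Mp\}$. Since $\mathbf I-\mathbf P$ is an orthogonal projection, each coordinate of $\boldsymbol s$ equals $\boldsymbol v^\top\boldsymbol\epsilon$ for a fixed $\boldsymbol v$ with $\|\boldsymbol v\|_2\leqslant u$.

By Assumption 2, $\mathbf H$ has full column rank, so $Kp\leqslant n$. The matrix $\mathbf U$ has at most $np\leqslant n^2$ nonzero entries, so all but at most $n^2$ coordinates of $\boldsymbol s$ vanish identically. Apply Theorem 1 and (2) with $q=2$. With probability at least $1-2(n+n^2)n^{-4}\geqslant1-4/n^2$,

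$$
\|\widehat{\boldsymbol\alpha}^{or}-\boldsymbol\alpha^0\|_\infty\leqslant2\phi_n
\qquad\text{and}\qquad
\|\boldsymbol s\|_\infty\leqslant2u\sqrt{(\log n)/c_1}.
$$

For large $n$ we have $8\phi_n\leqslant a\lambda_n$ by Assumption 5, and $4u<\kappa\sqrt{c_1n}$ by either (i) or (ii). Hence, on this event,

$$
\|\widehat{\boldsymbol\alpha}^{or}_k-\widehat{\boldsymbol\alpha}^{or}_{k'}\|_1\geqslant b_n-4p\phi_n>\frac{a\lambda_n}2\quad(k\ne k'),
\qquad\qquad
\frac{2\|\boldsymbol s\|_\infty}{g}<\rho_n. \tag{3}
$$

In particular, different groups receive different estimates.

**Step 2: the comparison.** Assume (3). Take $\boldsymbol h\in\mathbb R^{Mp}$ small enough that the blocks of $\widehat{\boldsymbol\beta}^{or}+\boldsymbol h$ are at $\ell_1$ distance at least $a\lambda_n/2$ across groups and at most $2\phi_n$ within groups. Put

$$
W=\sum_{k=1}^K\ \sum_{l,m\in\mathcal G_k,\ l<m}\|\boldsymbol h_l-\boldsymbol h_m\|_1.
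$$

The normal equations $\mathbf H^\top\boldsymbol r=\mathbf 0$ say that $\sum_{l\in\mathcal G_k}\boldsymbol s_l=\mathbf 0$ for every $k$. Therefore

$$
\boldsymbol s^\top\boldsymbol h=\sum_{k=1}^K\frac1{|\mathcal G_k|}\sum_{l,m\in\mathcal G_k}\boldsymbol s_l^\top(\boldsymbol h_l-\boldsymbol h_m)\leqslant\frac{2\|\boldsymbol s\|_\infty}{g}\,W.
$$

By Assumption 4, adding $\boldsymbol h$ leaves the between-group penalties unchanged. It raises the total within-group penalty from $0$ to at least $\rho_nW$, since $p_{\lambda_n}(t)\geqslant\rho_nt$ on $[0,2\phi_n]$. Expanding $\frac12\|\boldsymbol r-\mathbf U\boldsymbol h\|_2^2$ gives

$$
Q_n(\widehat{\boldsymbol\beta}^{or}+\boldsymbol h)-Q_n(\widehat{\boldsymbol\beta}^{or})
\geqslant\tfrac12\|\mathbf U\boldsymbol h\|_2^2-\boldsymbol s^\top\boldsymbol h+\rho_nW
\geqslant\tfrac12\|\mathbf U\boldsymbol h\|_2^2+\Big(\rho_n-\frac{2\|\boldsymbol s\|_\infty}{g}\Big)W.
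$$

If $W>0$, the right side is positive by (3). If $W=0$ and $\boldsymbol h\ne\mathbf 0$, then $\boldsymbol h$ is the expansion of some $\boldsymbol\eta\neq\mathbf 0$. In that case $\mathbf U\boldsymbol h=\mathbf H\boldsymbol\eta\ne\mathbf 0$, and the right side is again positive. □

## B Additional details for Assumption 4

Neither remark below is needed for the proofs.

**The range of the slope condition.** The proof in [1], though not its theorem, asserts minimality over the box $\|\boldsymbol\beta-\boldsymbol\beta^0\|_\infty\leqslant\phi_n$. Within-group $\ell_1$ distances in this box can reach $2p\phi_n$, so that argument needs the slope condition on $(0,2p\phi_n]$. Under this longer range, Step 2 also applies to every point of the box, since between-group distances there are at least $b_n-2p\phi_n>a\lambda_n/2$.

**The constant in the slope condition.** The following example shows that one cannot drop both (i) and (ii). Let $n=4p^2\to\infty$ and $K=2$, with independent standard normal errors. The first group has two treatments, each with a design made of $p$ stacked copies of $\sqrt p\,\mathbf I_p$. The second has $2p$ treatments, each with design $\sqrt p\,\mathbf I_p$. The columns of $\mathbf X$ have norm $\sqrt n$, and

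$$
\|\mathbf U^\top\mathbf U\|_\infty=p^2\leqslant Mp,\qquad \mathbf H^\top\mathbf H=N_{\min}\mathbf I,\qquad g=2.
$$

Take $\kappa=1/2$ and $p_{\lambda_n}(t)=\rho_n\min\{|t|,a\lambda_n/2\}$, and choose $\lambda_n$ and $\boldsymbol\alpha^0$ to satisfy Assumption 5. Then Assumptions 1–5 hold for large $n$, and the separation in (3) holds with probability tending to one.

Let $\boldsymbol\epsilon_l$ denote the errors for treatment $l$. The score $\boldsymbol s_1=(\mathbf X_1^\top\boldsymbol\epsilon_1-\mathbf X_2^\top\boldsymbol\epsilon_2)/2$ has $p$ independent $N(0,n/8)$ coordinates. The largest absolute value of $p$ independent standard normals is $(1+o_P(1))\sqrt{2\log p}$, so

$$
\|\boldsymbol s_1\|_\infty=(1+o_P(1))\sqrt{(n\log n)/8},\qquad\text{whereas}\qquad\rho_n=\sqrt{(n\log n)/16}.
$$

Choose $j$ with $|s_{1j}|=\|\boldsymbol s_1\|_\infty$, and move coordinate $j$ of $\widehat{\boldsymbol\beta}^{or}_1$ by $t\operatorname{sign}(s_{1j})$. For small $t>0$, the objective changes by $(\rho_n-\|\boldsymbol s_1\|_\infty)t+p^2t^2/2$. Thus, with probability tending to one, the oracle estimator is not a local minimizer.
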